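# Identifiability of Linear Networks with Jump or Switching Inputs from Slow Samples Taken Through Unknown Rational Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the directed connections of a continuous-time linear network can be identified when each node is observed through its own unknown filter, at a low sampling rate. This is the linearized model of resting-state fMRI. We assume that the filters are stable and rational, with arbitrary delays, and that no two distinct poles are aliases of each other at the sampling rate. The inputs are independent filtered jump or switching processes, with light-tailed jumps if both kinds occur, and each node has an input of its own. We prove that the distribution of the samples then determines the directed graph. Cycles, any number of unobserved shared inputs, and arbitrary Gaussian noise are allowed, and no faithfulness assumption is needed. If every node lies on a cycle and the jumps are light-tailed, further noise that is independent across nodes may have any distribution. If shortest paths do not cancel, a single matrix of pairwise measures determines the graph, and two signals determine whether one node influences the other even when the rest of the network is hidden.

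**Keywords:** causality, non-Gaussianity, identifiability, effective connectivity, subsampling, independent component analysis

## 1. Introduction

Finding the directions of connections between brain regions is a central problem in functional magnetic resonance imaging (fMRI). Each region is seen through its own haemodynamic response, the sampling is much slower than the neural dynamics, and the network contains feedback and unobserved common inputs. Slow sampling and non-minimum-phase responses can each mislead methods based on temporal precedence (Barnett and Seth, 2017; Novelli et al., 2023).

An alternative is to use non-Gaussianity, as in the linear non-Gaussian acyclic model, LiNGAM (Shimizu et al., 2006). Hyvärinen and Smith (2013) derived pairwise measures of direction from that model, and found that they work remarkably well on the simulated fMRI data of Smith et al. (2011). However, those data come from a differential equation (Friston et al., 2003) followed by regional haemodynamics and slow sampling, whereas the theory concerns an instantaneous model. This leaves open whether the distribution of such data determines the neural graph at all.

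Parts of the problem have been studied. In instantaneous non-Gaussian models, cycles and latent variables generally leave an equivalence class of graphs (Lacerda et al., 2008; Hoyer et al., 2008; Dai et al., 2026), and so does measurement error (Zhang et al., 2018). Gong et al. (2015, 2017) and Tank et al. (2019) showed that non-Gaussianity can undo subsampling or aggregation in discrete-time autoregressions. Recke and Hansen (2026) proved generic identifiability, up to scale, of the drift of a connected Lévy-driven network from its stationary distribution. None of these results allows unknown regional filters. Recent results for fMRI use a fixed canonical response (Fales et al., 2026), or assume that the neural signals can be recovered consistently and are non-stationary (Bae et al., 2026).

Here we treat unknown filters, slow sampling, feedback, shared inputs and noise together. Our main result, Theorem 3, says that the directed graph is identifiable in a stable linear model with rational filters and Gaussian noise. It needs three assumptions: the sources are independent jump or switching processes (with a tail condition if both occur), each region has a private source, and the sampling interval avoids a discrete set of resonant values. The filter orders and the number of sources are unknown.

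The proof has two parts. We first show that slow samples determine the continuous-time response to each source. We then show that these responses determine the graph, although we are not told which sources are private.

Section 2 defines the model, and Section 3 recovers the responses. Section 4 derives a pairwise measure of direction, and Section 5 proves the main theorem. Non-Gaussian noise is considered in Section 6 and estimation in Section 7. Section 8 summarizes the results and their limitations.

## 2. Model Definition

### 2.1 Neural Dynamics and Measurements

By a *filter* we mean a non-zero real rational function of $s$ which is bounded at infinity and whose poles have negative real parts. Its zeros are unrestricted. The canonical double-gamma response and the linearized balloon model are filters (Novelli et al., 2023).

The neural activities in $n$ regions follow

$$\dot{\mathbf z}=\mathbf A\mathbf z+\mathbf M\mathbf u,$$

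where the eigenvalues of $\mathbf A$ have negative real parts and $\mathbf M$ has finitely many non-zero columns $\mathbf m_k$. The *graph* has an edge $j\to i$ when $i\ne j$ and $A_{ij}\neq0$. The *target set* of input $k$ is $\{i:M_{ik}\ne0\}$.

Each input $u_k$ is obtained by passing a source $v_k$ through a filter $F_k$. Each activity $z_i$ is passed through a filter $H_i$ to give $y_i$. We observe

$$x_i(m)=y_i(m\Delta-\delta_i)+\varepsilon_i(m),\qquad m\in\mathbb Z,$$

where $\Delta$ is the known sampling interval and the $\delta_i$ are unknown real delays. The noise $\boldsymbol\varepsilon$ is any Gaussian process independent of the sources. It may be correlated over time and regions, so it also absorbs Gaussian neural inputs.

With $\mathbf H$ and $\mathbf F$ diagonal, the transfer matrix from the sources to $\mathbf y$ is

$$\boldsymbol\Gamma(s)=\mathbf H(s)(s\mathbf I-\mathbf A)^{-1}\mathbf M\mathbf F(s).\tag{1}$$

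Each $\Gamma_{ik}$ is the Laplace transform of an exponential polynomial $g_{ik}(t)=\sum_\lambda p_{ik\lambda}(t)e^{\lambda t}$, which we regard as defined for all real $t$. The precise meaning of the model is

$$x_i(m)=\sum_k\int_{-\infty}^{m\Delta-\delta_i}g_{ik}(m\Delta-\delta_i-t)\,v_k(t)\,dt+\varepsilon_i(m).\tag{2}$$

### 2.2 Assumptions

We use two kinds of non-Gaussian sources.

For a *jump source*, $v_k(t)dt$ stands for $dL_k(t)$, where $L_k$ is a Lévy process with finite variance and non-zero Lévy measure $\nu_k$. A Poisson spike train is an example. The source is *light-tailed* if $\int_{|r|>1}e^{t|r|}\nu_k(dr)<\infty$ for all $t$.

A *switching source* is a measurable process with values in an interval $[a_k,b_k]$, $a_k<b_k$, which has the following property. On any bounded time interval, it has positive probability of lying in any given $L^1$-neighbourhood of any step function with values in $\{a_k,b_k\}$. A non-constant function of an irreducible finite-state Markov chain is an example, as are the up/down inputs of Smith et al. (2011). The Markov property is not required.

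Our assumptions are the following.

- **(A1)** The sources are independent, and each is a jump source or a switching source. If there is a switching source, all jump sources are light-tailed.
- **(A2)** The first $n$ columns of $\mathbf M$ form the identity matrix. The other columns are arbitrary.
- **(A3)** No two distinct poles of $\boldsymbol\Gamma$ differ by an integer multiple of $2\pi\mathrm i/\Delta$.

Assumption (A3) is the classical condition of non-pathological sampling (Kalman et al., 1963). It permits oscillations far above the Nyquist frequency. For a given system it excludes a discrete set of values of $\Delta$, and none if the poles are real.

Throughout, we compare two models with the same $\Delta$ and mark the second by primes. They may have different numbers and kinds of sources, different filter orders, and different noise.

## 3. Recovering the Responses from Slow Samples

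An impulse in a source leaves a trace in the samples, which depends on its timing relative to the sampling grid. Covariances only give an average over these timings. We first show that the full distribution retains the individual traces, and then reconstruct the continuous-time responses from them.

### 3.1 Information Contained in the Distribution

We give a jump source the *order* $\beta_k=2$ and the *weight* $w_k=\int r^2\nu_k(dr)$. We give a switching source the order $\beta_k=1$ and the weight $w_k=b_k-a_k$. A Borel function $\Phi$ on a finite-dimensional real space is called *$\beta$-homogeneous* if it is bounded on the unit sphere and $\Phi(r\mathbf c)=|r|^\beta\Phi(\mathbf c)$ for all real $r$.

**Lemma 1** *Consider a random vector $\mathbf X=\boldsymbol\varepsilon+\sum_k\int\mathbf c_k(-t)v_k(t)dt$, where the $\mathbf c_k$ are bounded and integrable, the sources satisfy (A1), and $\boldsymbol\varepsilon$ is Gaussian and independent of them. Let $\mathbf X'$ be another such vector with the same distribution. Then for $\beta=1,2$ and every $\beta$-homogeneous $\Phi$,*

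$$\sum_{k:\beta_k=\beta}w_k\int\Phi(\mathbf c_k(\tau))\,d\tau=\sum_{l:\beta'_l=\beta}w'_l\int\Phi(\mathbf c'_l(\tau))\,d\tau.\tag{3}$$

**Proof** Subtract all means and write $\mathbf X=\mathbf Y+\mathbf Z$, where $\mathbf Z$ collects the switching sources. The two terms are independent, and $\mathbf Z$ is bounded. The vector $\mathbf Y$ is infinitely divisible. Away from the origin, its Lévy measure is the sum over jump sources of the images of $\nu_k(dr)d\tau$ under $(r,\tau)\mapsto r\mathbf c_k(\tau)$ (Rajput and Rosiński, 1989).

We claim that $\mathbf Y\overset d=\mathbf Y'$ and $\mathbf Z\overset d=\mathbf Z'$. This is immediate if neither model has switching sources, so suppose that the first has one. With $C_k=\sup\|\mathbf c_k\|$, each of its jump sources satisfies, for $t>0$,

$$\iint_{\|r\mathbf c_k(\tau)\|>1}e^{t\|r\mathbf c_k(\tau)\|}\nu_k(dr)d\tau\le\int\|\mathbf c_k\|^2d\tau\int r^2e^{tC_k|r|}\nu_k(dr)<\infty.$$

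An infinitely divisible law has all exponential moments exactly when the tail of its Lévy measure does, and its characteristic function is then entire and has no zeros (Sato, 1999, Theorem 25.17). Thus $\mathbf Y$ has all exponential moments. Since $\mathbf Z$ and $\mathbf Z'$ are bounded, so do $\mathbf X$ and $\mathbf Y'$.

Project on a fixed vector $\mathbf a$. The characteristic functions of the projections satisfy $\varphi_Y\varphi_Z=\varphi_{Y'}\varphi_{Z'}$ on $\mathbb C$. Hence $\varphi_Z$ and $\varphi_{Z'}$ have the same zeros, with multiplicities. Both are of exponential type, so by Hadamard's factorization theorem their ratio is the exponential of an affine function. At the origin both have value one and derivative zero, so the ratio is one. It follows that $\varphi_Y=\varphi_{Y'}$ as well, which proves the claim.

For $\beta=2$, we obtain (3) by integrating $\Phi$ against the common Lévy measure of $\mathbf Y$ and $\mathbf Y'$.

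For $\beta=1$, note that a switching source can approximate, on any bounded interval, the input which equals $b_k$ where $\mathbf a^T\mathbf c_k(-t)>0$ and $a_k$ elsewhere. It can also approximate the opposite input. By independence and the integrability of the $\mathbf c_k$,

$$\operatorname{ess\,sup}\mathbf a^T\mathbf Z-\operatorname{ess\,inf}\mathbf a^T\mathbf Z=\sum_{k:\beta_k=1}w_k\int|\mathbf a^T\mathbf c_k(\tau)|d\tau=\int|\mathbf a^T\mathbf c|\,\sigma(d\mathbf c).$$

Here $\sigma$ is the symmetrized sum of the images of $w_k\|\mathbf c_k(\tau)\|d\tau$ under $\tau\mapsto\mathbf c_k/\|\mathbf c_k\|$. A finite even measure on the sphere is determined by these integrals as $\mathbf a$ varies (Schneider, 2014, Section 3.5). Thus $\sigma=\sigma'$, and integrating $\Phi$ gives (3). ■

The use of such measures to study uniqueness of moving-average representations is familiar from stable processes (Rosiński, 1995). The use of supports to separate sources is the idea of bounded component analysis (Cruces, 2010).

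### 3.2 A Sampling Theorem

The next result does not use the network structure (1). It is an identifiability theorem for overcomplete convolutive independent component analysis in continuous time. The *support* of a column is the set of rows in which it is not identically zero.

**Theorem 1** *Consider two models of the form (2), where $\boldsymbol\Gamma$ and $\boldsymbol\Gamma'$ are any stable, strictly proper, real rational matrices with $n$ rows. Assume that both satisfy (A1) and (A3), and that the samples have the same distribution. Then each non-zero column of either matrix is a constant multiple of a column of the other. Moreover, $\delta'_i-\delta_i$ is constant on the support of each column.*

**Proof** Take $\Delta=1$. Fix an order $\beta$ and a non-empty set $S$ of rows. Let $\mathcal K$ and $\mathcal K'$ index the columns of the two models which have order $\beta$ and support exactly $S$. We show that these columns match. Write $\mathbf f_k(t)=(g_{ik}(t-\delta_i))_i$, and denote translation by $\mathbf f^\tau(t)=\mathbf f(t+\tau)$.

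*Step 1: isolating the traces.* Let $D$ bound the multiplicities of all poles. Consider the real sequences on $\mathbb Z$ which are linear combinations of the $m^de^{\lambda m}$, where $d<D$ and $\lambda$ is a pole of either model. They are the solutions of a linear recurrence with non-zero characteristic roots. If its order is $L$, any $L$ consecutive values extend to a unique such sequence. Let $W$ be the space of $n$-tuples of these sequences.

Choose an integer $m_0$ larger than all $|\delta_i-\delta_j|$ and $|\delta'_i-\delta'_j|$. We apply Lemma 1 to the samples at times $0,\dots,m_0+L-1$, for which

$$[\mathbf c_k(\tau)]_{i,m}=f_{ik}(m+\tau)\,1\{m+\tau>\delta_i\}.$$

Let $T\mathbf c\in W$ be the extension of the last $L$ samples of $\mathbf c$, taken row by row. If $\tau>\delta_i$ for some $i$, then $T\mathbf c_k(\tau)=\mathbf f_k^\tau|_{\mathbb Z}$. By (A3), restriction to $\mathbb Z$ is injective on exponential polynomials whose exponents are poles of one model. So this sequence has the same support as column $k$.

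For $i\in S$ and a $\beta$-homogeneous $\Psi$ on $W$, define

$$\Phi(\mathbf c)=1\{c_{i,0}\ne0\}\;1\{T\mathbf c\text{ has support }S\}\;\Psi(T\mathbf c).\tag{4}$$

A non-zero exponential polynomial has isolated zeros, so (3) becomes

$$\sum_{k\in\mathcal K}w_k\int_{\delta_i}^\infty\Psi(\mathbf f_k^\tau|_{\mathbb Z})\,d\tau=\sum_{l\in\mathcal K'}w'_l\int_{\delta'_i}^\infty\Psi(\mathbf f_l'^{\,\tau}|_{\mathbb Z})\,d\tau,\qquad i\in S.\tag{5}$$

Taking $\Psi=\|\cdot\|^\beta$ shows that $\mathcal K$ and $\mathcal K'$ are both empty or both non-empty. Assume the latter.

*Step 2: resolving aliasing.* Suppose that $\mu$ is a characteristic root occurring in row $j$ of one of the sequences $\mathbf f_k|_{\mathbb Z}$, $k\in\mathcal K$, or $\mathbf f'_l|_{\mathbb Z}$, $l\in\mathcal K'$. Let $d$ be the largest power for which $m^d\mu^m$ occurs in row $j$ of any of them. Let $\ell:W\to\mathbb C$ extract this coefficient.

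By (A3), each model has at most one pole whose exponential is $\mu$. Call these poles $\lambda=\alpha+\mathrm i\omega$ and $\lambda'=\alpha+\mathrm i\omega'$, where $\alpha=\log|\mu|<0$. If a model has no such pole, choose any logarithm of $\mu$ for it. The maximality of $d$ gives

$$\ell(\mathbf f_k^\tau|_{\mathbb Z})=e^{\lambda\tau}\ell(\mathbf f_k|_{\mathbb Z}),$$

and likewise in the second model.

For an integer $q$, use $\Psi=|\ell|^\beta(\ell/|\ell|)^{2q}$ in (5), with $\Psi=0$ where $\ell=0$. Computing the integrals, we get

$$\frac{Q(q)}{\beta\alpha+2\mathrm iq\omega}=\frac{Q'(q)}{\beta\alpha+2\mathrm iq\omega'},\qquad Q(q)=\sum_{k\in\mathcal K}w_k|\gamma_k|^\beta\Big(\frac{\gamma_k}{|\gamma_k|}\Big)^{2q}.$$

Here $\gamma_k=e^{\lambda\delta_i}\ell(\mathbf f_k|_{\mathbb Z})$, zero terms are omitted, and $Q'$ is defined in the same way. Thus, for all integers $q$,

$$\beta\alpha\,[Q(q)-Q'(q)]+2\mathrm iq\,[\omega'Q(q)-\omega Q'(q)]=0.$$

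The sequences $\zeta^q$ and $q\zeta^q$, for distinct non-zero $\zeta$, are linearly independent. Hence both brackets vanish. By the choice of $d$, at least one of $Q(0)$ and $Q'(0)$ is positive. So both are, and $\omega=\omega'$.

Therefore the same exponents occur in the families $\mathcal K$ and $\mathcal K'$.

*Step 3: separating the sources.* Let $U$ be the space of $\mathbb R^n$-valued exponential polynomials with these exponents and degrees below $D$. It contains both families and is invariant under translation. Restriction to $\mathbb Z$ is injective on $U$, so it has a linear left inverse, and (5) holds for any $\beta$-homogeneous $\Psi$ on $U$. Define

$$G_\Psi(t)=\sum_{k\in\mathcal K}w_k\int_t^\infty\Psi(\mathbf f_k^\tau)\,d\tau,$$

and let $\widetilde G_\Psi$ be the same function for the second model. Applying (5) to $\mathbf f\mapsto\Psi(\mathbf f^t)$ gives

$$G_\Psi(t)=\widetilde G_\Psi(t+\delta'_i-\delta_i)\qquad\text{for all }t\in\mathbb R,\ i\in S.$$

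For $\Psi=\|\cdot\|^\beta$, the function $\widetilde G_\Psi$ is strictly decreasing. So $\delta'_i-\delta_i$ has a common value $\eta$ on $S$. For continuous $\Psi$, differentiation at $t=0$ gives

$$\sum_{k\in\mathcal K}w_k\Psi(\mathbf f_k)=\sum_{l\in\mathcal K'}w'_l\Psi(\mathbf f_l'^{\,\eta}).$$

Let $\Psi$ be the $\beta$-th power of the distance to the union of the lines spanned by the $\mathbf f_l'^{\,\eta}$. The right side is zero, so each $\mathbf f_k$ equals $a\mathbf f_l'^{\,\eta}$ for some $l$ and some $a\ne0$. In a row $i\in S$ this reads

$$g_{ik}(t-\delta_i)=a\,g'_{il}(t+\eta-\delta'_i)=a\,g'_{il}(t-\delta_i).$$

Hence column $k$ of $\boldsymbol\Gamma$ is $a$ times column $l$ of $\boldsymbol\Gamma'$. Exchanging the models completes the proof. ■

## 4. Finding Causal Direction Between Two Regions

We now observe two regions of a network of unknown size, and derive a measure of direction from Theorem 1.

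### 4.1 A Pairwise Measure

The degree of a rational function is the degree of its numerator minus that of its denominator, with $\deg0=-\infty$. For $i\ne j$, define

$$R(j\to i)=\max_{k:\,\Gamma_{jk}\ne0}\big(\deg\Gamma_{jk}-\deg\Gamma_{ik}\big)\in\mathbb Z\cup\{\infty\}.\tag{6}$$

The intuitive idea is that each neural connection costs one power of $s$ at high frequencies. An input filter cancels in (6), and the regional filters add the same amount for every source.

Let $\operatorname{dist}(j,i)$ be the length of the shortest directed path from $j$ to $i$, or infinity if there is none. Let $L_{ki}$ be its minimum over $j$ in the target set of input $k$. We say that *shortest paths do not cancel* if $(\mathbf A^{L_{ki}}\mathbf m_k)_i\neq0$ whenever $L_{ki}$ is finite. This quantity is a sum of products of weights over shortest paths. The condition therefore holds for almost all weights with a given zero pattern, and always if $\mathbf M$ and the off-diagonal part of $\mathbf A$ are non-negative.

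**Theorem 2** *Under (A1)–(A3), $R(j\to i)$ is determined by the joint distribution of the two series $x_i$ and $x_j$. If shortest paths do not cancel, then*

$$R(j\to i)=\operatorname{dist}(j,i)+\deg H_j-\deg H_i,\tag{7}$$

*and the following hold.*

1. *There is a directed path from $j$ to $i$ if and only if $R(j\to i)<\infty$.*
2. *Both edges $j\to i$ and $i\to j$ are present if and only if $R(j\to i)+R(i\to j)=2$.*
3. *The edge $j\to i$ is present if and only if $R(j\to i)$ is finite and smaller than $R(j\to l)+R(l\to i)$ for every other region $l$.*

**Proof** The first claim is Theorem 1 applied to rows $i$ and $j$. The expansion

$$(s\mathbf I-\mathbf A)^{-1}=\sum_{r\ge0}\mathbf A^rs^{-r-1}\tag{8}$$

and the absence of cancellation give $\deg\Gamma_{ik}=\deg H_i+\deg F_k-1-L_{ki}$. Thus

$$R(j\to i)=\deg H_j-\deg H_i+\max_{k:\,L_{kj}<\infty}(L_{ki}-L_{kj}).$$

By the triangle inequality, the maximum is at most $\operatorname{dist}(j,i)$. The private source of $j$ attains this value. This proves (7), and with it the first two statements.

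In the third statement, the filter degrees cancel. An edge has length one, whereas a route through another region has length at least two. If the distance is finite and larger than one, an interior region of a shortest path gives equality. ■

The first two statements need no observations of the other regions. The third recovers a cyclic, confounded graph from one matrix of pairwise measures, without deflation. Reading ancestry from supports is known in instantaneous models (Salehkaleybar et al., 2020), and the link between degrees and path lengths is classical in control theory (Reinschke, 1988). Theorem 1 is what makes these quantities observable here.

### 4.2 Failure in the Gaussian Case

Non-Gaussianity cannot be dropped, even with noiseless continuous-time observations. Take two standard Brownian sources, $\mathbf M=\mathbf F=\mathbf I$, no delays, and

$$\mathbf A=\begin{pmatrix}-1&0\\1&-1\end{pmatrix},\quad\mathbf H=\operatorname{diag}\Big(1,\frac{s+1}{s+\sqrt2}\Big),\quad\mathbf A'=\mathbf A^T,\quad\mathbf H'=\operatorname{diag}\Big(\frac{s+1}{s+\sqrt2},\frac{\sqrt2-s}{\sqrt2+s}\Big).\tag{9}$$

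In both models, the diagonal entries of $\boldsymbol\Gamma(\mathrm i\omega)\boldsymbol\Gamma(\mathrm i\omega)^*$ equal $(1+\omega^2)^{-1}$, and the $(2,1)$ entry equals $(1+\omega^2)^{-1}(\sqrt2+\mathrm i\omega)^{-1}$. The models have the same distribution and opposite edges.

## 5. Identifying the Whole Network

When all regions are observed jointly, no condition on cancellations is needed, and we recover more than the graph. The signals $y_i$ formally satisfy a structural equation model with frequency-dependent coefficients

$$B_{ij}(s)=\frac{A_{ij}\,H_i(s)}{(s-A_{ii})\,H_j(s)},\qquad i\ne j.\tag{10}$$

This is a dynamical structure function in the sense of Gonçalves and Warnick (2008). Our main result is the following.

**Theorem 3** *Assume that two models satisfy (A1)–(A3) and that their samples have the same distribution. Then they have the same directed graph, the same coefficients $B_{ij}(s)$, the same relative delay $\delta_i-\delta_j$ on every edge, and the same collection of target sets.*

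The difficulty is that a private source in one model might match a shared source in the other. We exclude this by a degree argument.

Say that the first model is *covered* by the second if each of the first $n$ columns of $\boldsymbol\Gamma$ is a rational multiple of a column of $\boldsymbol\Gamma'$. Put $D_i=H_i/H'_i$ and $d_i=\deg D_i$.

**Lemma 2** *Assume (A2) for both models, and let the first be covered by the second.*

*(a) We have $d_j\le d_i$ for every edge $j\to i$ of either graph.*

*(b) Every edge $j\to i$ of the first graph with $d_j=d_i$ belongs to the second.*

*(c) If the second model is also covered by the first, then $B_{ij}=B'_{ij}$ for all $i\neq j$, and proportional columns of $\boldsymbol\Gamma$ and $\boldsymbol\Gamma'$ have the same target set.*

**Proof** By assumption,

$$\mathbf H(s\mathbf I-\mathbf A)^{-1}=\mathbf H'(s\mathbf I-\mathbf A')^{-1}\widetilde{\mathbf M}\boldsymbol\Theta,\tag{11}$$

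where $\widetilde{\mathbf M}$ consists of $n$ columns of $\mathbf M'$, and $\boldsymbol\Theta$ is diagonal with non-zero rational entries $\theta_i$. The left side is invertible, so the constant matrix $\mathbf E=\widetilde{\mathbf M}^{-1}$ exists. With $\mathbf P=s\mathbf E-\mathbf E\mathbf A'$, Equation (11) becomes

$$P_{ij}\,D_j=\theta_i\,(s\mathbf I-\mathbf A)_{ij}.\tag{12}$$

On the diagonal, $\deg P_{ii}+d_i=\deg\theta_i+1$. Since $\deg P_{ii}\le1$, we get $\deg\theta_i\le d_i$. Both $\det\mathbf P$ and $\det(s\mathbf I-\mathbf A)$ have degree $n$, so taking determinants gives $\sum_i\deg\theta_i=\sum_id_i$. Hence $\deg\theta_i=d_i$ for every $i$.

For $i\ne j$, Equation (12) now shows that $P_{ij}\ne0$ exactly when $A_{ij}\ne0$, and in that case

$$d_i-d_j=\deg P_{ij}\in\{0,1\}.\tag{13}$$

This proves (a) for the first graph. It also shows that the $(i,j)$ entries of $\mathbf E$ and $\mathbf E\mathbf A'$ vanish whenever $d_i<d_j$. This block-triangular pattern is preserved by products and inverses, so $\mathbf A'=\mathbf E^{-1}(\mathbf E\mathbf A')$ has it too. This proves (a) for the second graph.

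By (13), an off-diagonal entry $E_{il}$ can be non-zero only if $l\to i$ is an edge of the first graph with $d_i=d_l+1$. Now take an edge $j\to i$ of the first graph with $d_i=d_j$. Then $E_{ij}=0$. In the sum $\sum_lE_{il}A'_{lj}$, a non-zero term with $l\neq i$ would need $d_l=d_j-1$, contrary to (a). So $0\ne P_{ij}=-E_{ii}A'_{ij}$, which proves (b).

For (c), apply (a) with the models exchanged. This changes the signs of the $d_i$, so $d_i=d_j$ on every edge. Thus $\mathbf E$ is diagonal. Dividing the $(i,j)$ equation of (12) by the $(i,i)$ equation gives

$$\frac{A'_{ij}D_j}{(s-A'_{ii})D_i}=\frac{A_{ij}}{s-A_{ii}},$$

which is $B'_{ij}=B_{ij}$. Finally, if columns $k$ and $l$ are proportional, (11) shows that $\mathbf m'_l$ is proportional to $\mathbf E^{-1}\boldsymbol\Theta\mathbf m_k$. Since $\mathbf E^{-1}\boldsymbol\Theta$ is diagonal and invertible, the target sets agree. ■

**Proof of Theorem 3** By Theorem 1, every column of either model is proportional to a column of the other. Lemma 2(c) gives equality of the coefficients and of the target sets. The graph is the pattern of non-zero coefficients. If $j\to i$ is an edge, (8) shows that $\Gamma_{jj}$ and $\Gamma_{ij}$ are both non-zero, so Theorem 1 gives $\delta_i-\delta_j=\delta'_i-\delta'_j$. ■

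The coefficients also carry quantitative information. If $\kappa_i$ is the leading coefficient of $H_i$ at infinity, that of $B_{ij}$ is $\kappa_iA_{ij}/\kappa_j$. So the connection strengths are identified up to the units of the $z_i$, which are arbitrary in the model.

Under the further conventions $H_i(0)=1$ and $A_{ii}<0$, we have $B_{ij}(0)=A_{ij}/|A_{ii}|$, which identifies the signs. If the diagonal of $\mathbf A$ is known as well, we obtain all of $\mathbf A$, together with the ratio $H_i/H_j$ on every edge.

## 6. Noise-Tolerance

Hyvärinen and Smith (2013) observed that their cumulant measure tolerates non-Gaussian measurement noise, but that unequal noise variances disturb it. In networks with feedback, identifiability survives regional noise of any distribution, with no moment or stationarity conditions on that noise.

**Theorem 4** *Let two models satisfy (A1)–(A3), with all jump sources light-tailed. In each model, add to every $x_i$ an arbitrary noise process, these processes being independent of each other and of everything else. Assume that in the first model every region lies on a directed cycle. If the noisy samples have the same distribution, all conclusions of Theorem 3 hold.*

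**Proof** Fix a finite window. Let $\varphi(\mathbf a)$ be the characteristic function of the samples before the new noise is added, and $\varphi_i(\mathbf a_i)$ that of region $i$. Near the origin, divide the joint characteristic function of the noisy samples by the product of its regional marginals. The new noise cancels, so near the origin

$$\varphi(\mathbf a)\prod_i\varphi'_i(\mathbf a_i)=\varphi'(\mathbf a)\prod_i\varphi_i(\mathbf a_i).$$

Both sides are entire, so this holds everywhere.

The left side describes the first model with additional independent sources and Gaussian terms, each appearing in a single row. The right side describes the second model in the same way. Lemma 1 applies to these enlarged systems. If $|S|\ge2$, the function (4) vanishes on the traces of all the additional sources, so (5) holds for the original columns. Steps 2 and 3 of the proof of Theorem 1 then give its conclusions for all columns with at least two non-zero rows.

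By (8), the private column of any region with an outgoing edge has at least two non-zero rows. Hence the first model is covered by the second. By Lemma 2(a), the $d_i$ are constant around each cycle of the first graph. By Lemma 2(b), these cycles also belong to the second graph. So every region has an outgoing edge there too, and the second model is covered by the first.

Lemma 2(c) now gives the graph and the coefficients, and the delays follow as in Theorem 3. By (8), an input with at least two targets has a column with at least two non-zero rows, so those target sets agree. The singletons occur in both models by (A2). ■

Some condition on the graph is necessary. Take $\mathbf A$ from (9), $\mathbf M=\mathbf F=\mathbf I$, Poisson sources, no delays, and $\mathbf H=\operatorname{diag}((s+1)^{-1},1)$. The two regions contain the same signal from source 1, and region 2 contains a further term from source 2. Add an independent copy of that term to region 1 as noise. The resulting distribution is symmetric in the two regions, so it cannot determine the direction.

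## 7. Estimation

### 7.1 Cumulant-Based Approach

The results above use the full distribution. In a more restricted setting with skewed sources, third-order cumulants are enough, as in polyspectral source separation (Yellin and Weinstein, 1994).

**Theorem 5** *Consider two models with $\mathbf M=\mathbf I$, no delays, and independent sources. Let each source be a Lévy process with finite, non-zero third cumulant, or a function with non-zero skewness of a stationary irreducible finite-state Markov chain. Assume that the eigenvalues of $\mathbf A$ and of the generators, and the poles of the filters, satisfy $|\operatorname{Im}\lambda|<\pi/(2\Delta)$. If the samples have the same third-order cumulants at all lags, then the graphs and the coefficients (10) agree.*

**Proof** Collect $\mathbf z$, the states of minimal realizations of the filters, and the indicator vectors of the chains in a vector $\boldsymbol\xi$. After centring the Lévy sources, $d\boldsymbol\xi=\mathbf J\boldsymbol\xi\,dt+d\mathbf N$. The matrix $\mathbf J$ is block triangular, and its eigenvalues are those listed in the theorem. The martingale $\mathbf N$ has a conditional covariance rate which is affine in $\boldsymbol\xi$.

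Conditional means thus evolve by $e^{\mathbf Jt}$. Conditional second moments solve a linear differential equation whose exponents are sums of at most two eigenvalues of $\mathbf J$. Conditioning successively, we see that for $a,b\ge0$,

$$\operatorname{cum}\big(y_i(0),y_j(a),y_l(a+b)\big)$$

is an exponential polynomial in $(a,b)$ whose exponents satisfy $|\operatorname{Im}\lambda|<\pi/\Delta$. The map $\lambda\mapsto e^{\lambda\Delta}$ is injective on this strip, so such a function is determined by its values on the sampling grid. The Gaussian noise does not contribute. Hence the models have the same continuous-time bispectrum

$$\sum_{k=1}^n\psi_k(\omega_1,\omega_2)\;\boldsymbol\Gamma_k(\mathrm i\omega_1)\otimes\boldsymbol\Gamma_k(\mathrm i\omega_2)\otimes\boldsymbol\Gamma_k(-\mathrm i\omega_1-\mathrm i\omega_2),$$

where $\boldsymbol\Gamma_k$ is column $k$ and $\psi_k$ is the bispectrum of source $k$.

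For a Lévy source, $\psi_k$ is a non-zero constant. For a chain, it is the Fourier transform of a continuous, exponentially decaying function which is non-zero at the origin. It is therefore real analytic and not identically zero.

For almost all $(\omega_1,\omega_2)$, the tensor thus has non-zero weights and three invertible factor matrices in both models. Such a decomposition is unique up to permutation and scaling (Kruskal, 1977). One permutation occurs for infinitely many $\omega_1$, so the matched columns are proportional as rational functions. Lemma 2(c) completes the proof. ■

The condition on the poles holds at every sampling interval for an acyclic network with up/down Markov inputs and gamma responses of integer shape.

### 7.2 Consistency from a Single Recording

Theorem 3 also implies that the graph can be learned from one long recording. We use the approach of Dembo and Peres (1994) and Nobel (2006).

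**Corollary 1** *Consider the models satisfying (A1) and (A2) in which (A3) holds for the eigenvalues of $\mathbf A$ and the filter poles taken together. Let each source be a jump source with bounded jumps, or a non-constant function of a stationary irreducible finite-state Markov chain. Let the Gaussian noise be stationary with geometrically decaying autocovariances. There is an estimator which, for every such model, returns the true graph with probability tending to one as the recording grows.*

**Proof** For fixed dimensions and zero patterns, the matrices, delays, filter coefficients and chain parameters range over an open Euclidean set, which we exhaust by compact sets. Centre each Lévy source and describe it by the measure $\sigma^2\delta_0+r^2\nu(dr)$, where $\sigma^2$ is its Brownian variance and $\delta_0$ is the unit mass at zero. For an integer $p$, restrict this measure to have support in $[-p,p]$, mass at most $p$, and mass at least $1/p$ on $\{|r|\ge1/p\}$. Bound the noise mean by $p$ and its autocovariances by $pe^{-|m|/p}$.

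The finite-dimensional characteristic functions are continuous on these compact parameter sets. So the distributions of the models form a union of compact sets $\mathcal P_1,\mathcal P_2,\dots$, each with a single graph. All are ergodic, being factors of independent mixing processes.

Use the metric $\sum_j2^{-j}|\varphi(\mathbf a_j)-\varphi'(\mathbf a_j)|$, where the $\mathbf a_j$ run through the rational vectors on finite windows and $\mathbf a_j$ uses at most $j$ consecutive times. From $2N$ observations, estimate $\varphi(\mathbf a_j)$ by an average over $N$ windows if $j\le N$, and by zero otherwise.

For each $j$, the mean absolute error of such an average is continuous in the distribution and tends to zero. Multiplied by $N$, it is subadditive in $N$. The convergence is therefore uniform on compact sets. Hence the largest expected distance $r_q(N)$ between the estimate and the truth, over $\mathcal P_q$, tends to zero.

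Return the graph of the first $\mathcal P_q$ within distance $\sqrt{r_q(N)}+1/N$ of the estimate, or any graph if there is none. By Markov's inequality, the first set containing the true distribution is accepted with probability tending to one. The finitely many earlier sets lie at positive distance from the truth, and are rejected with probability tending to one. By Theorem 3, the graph returned is then the true one. ■

## 8. Conclusion

We showed that in stable linear networks satisfying (A1)–(A3), the directed graph is determined by slow samples taken through unknown rational filters and delays. Feedback and shared inputs, which can make instantaneous non-Gaussian models ambiguous, leave no ambiguity in the graph here. Table 1 lists the results.

| Information used | Assumptions | What is identified | Result |
|---|---|---|---|
| Distribution of all series | (A1)–(A3) | Graph, coefficients (10), relative delays on edges, target sets | Theorem 3 |
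| The same, with arbitrary independent regional noise | Also light-tailed jumps, every region on a cycle | The same | Theorem 4 |
| Distribution of one pair | (A1)–(A3), shortest paths do not cancel | Directed paths, direct reciprocal connection | Theorem 2 |
| Distributions of all pairs | The same | Graph | Theorem 2 |
| Third-order cumulants | Skewed Lévy or Markov sources, no shared inputs or delays, poles in a strip | Graph, coefficients (10) | Theorem 5 |

Table 1: The identifiability results and their assumptions.

The theorems concern linear haemodynamics, so they cover the linearization of the balloon model but not the nonlinear model itself. They do not imply that the particular measures of Hyvärinen and Smith (2013) are consistent under arbitrary filters. They also give no sample sizes. The proofs use the high-frequency behaviour of the responses, which may be hard to estimate, and the estimator of Corollary 1 is not a practical algorithm. Finding efficient estimators for short recordings remains open.
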